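# The Implicit Utility of Neural-Network Outcome Weighted Learning with Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning (OWL) is meant to give each patient the treatment with the larger mean reward. We ask which treatment it gives when the rule is a network wide enough to memorize individual patients. We answer this for global minimizers of ridge-penalized, single hidden-layer ReLU networks with a differentiable, strictly convex, Lipschitz loss. We assume that finitely many covariate directions matter and the others are Gaussian, that $d\ll n\ll d^2$, that the network has many more than $n$ parameters, and that the outcome weights are bounded and can be arbitrarily small. Among penalties of order $\sqrt{d/n}$ there is an explicit critical value. Above it the rule is consistent. Below it, in a balanced trial, the rule maximizes the expectation of a nonlinear utility determined by the loss, and we characterize all utilities that arise. Logistic OWL becomes increasingly risk averse as the penalty decreases, and in the limit it compares geometric means. Residual weighted learning with a fixed baseline becomes risk averse for gains and risk seeking for losses. Over balanced trials in this model with rewards in $(0,1]$, logistic OWL with penalty $\kappa\sqrt{d/n}$ is always consistent if and only if $\kappa\ge\sqrt2\,\Gamma(3/4)/\Gamma(1/4)$.

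*Keywords:* Individualized treatment rule; Overparameterization; Phase transition; Risk aversion; Variation norm

## 1 Introduction

An individualized treatment rule chooses a therapy from a patient's covariates. When one therapy is better on average and the other is more reliable, the choice depends on an attitude toward risk. The usual convention is risk neutrality: the preferred therapy has the larger conditional mean reward. Outcome weighted learning (Zhao et al., 2012) and residual weighted learning (X. Zhou et al., 2017) pursue this target through weighted classification.

Z. Wang (2026) studied their single hidden-layer network versions, NNOWL and NNRWL, and described two extremes. With a suitably constrained norm, NNOWL approaches the optimal rule. Without a penalty, gradient flow approaches a separating function of minimum variation norm. The second problem does not involve the rewards at all, because the labels being separated are the randomized assignments. This leaves a natural question: *how do the rewards enter the learned rule between these extremes?*

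Earlier work gives parts of the picture. X. Zhou et al. (2017) observed that OWL tends to retain the assigned treatments. Byrd and Lipton (2019) found that the effect of weights fades during training, and Brandfonbrener et al. (2021) showed that overparameterized policy learning overfits the logged actions. For linear predictors, memorization is known to change the effective weights (K. A. Wang et al., 2022) and the effective loss (Shamir, 2023; L. Zhou et al., 2022). We borrow the Moreau envelope description from this literature. For trained networks, Erba et al. (2025) and Defilippis et al. (2025) analyze quadratic activations under square loss, and Montanari and Urbani (2025) locate overfitting at norm $\sqrt{n/d}$ using dynamical mean-field theory. None of these works identifies the treatment rule learned by a ReLU network.

We identify it for global minimizers of the ridge objective. Our setting has Gaussian nuisance covariates, $d\ll n\ll d^2$, many more than $n$ parameters, and bounded weights that accumulate at zero. In this setting we make three contributions. First, we determine the limit of the fitted score at training patients and at new patients, for every penalty of order $\sqrt{d/n}$. Second, we show that below a critical penalty the weights pass through a nonlinear utility, and we classify these utilities. No admissible loss gives a linear one. Third, we show that the critical penalty is the exact boundary of guaranteed consistency.

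Section 2 defines the estimators and the utility. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Network Estimators and Assumptions

We observe $n$ independent copies $(x_i,a_i,r_i)$ of $(X,A,R)$, where $X\in\mathbb R^d$ and $A\in\{-1,1\}$. Given the propensity $\pi$ and a fixed baseline $r_0$, put
$$Y=A\operatorname{sign}(R-r_0),\qquad \eta=|R-r_0|/\pi .$$
NNOWL has $R>0$ and $r_0=0$, while NNRWL takes $r_0$ to be a main-effect function. With $\sigma(u)=\max(u,0)$ and $f_\theta(x)=\sum_{j=1}^m\zeta_j\sigma(w_j^\top x+b_j)$, the ridge objective of Z. Wang (2026) is
$$J(\theta)=\frac1n\sum_{i=1}^n\eta_i\,\ell\{y_if_\theta(x_i)\}+\frac\lambda2\sum_{j=1}^m\left(\zeta_j^2+\|w_j\|_2^2+b_j^2\right).$$
Let $\hat f=f_{\hat\theta}$ for any measurably chosen global minimizer $\hat\theta$. We assume the following.

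- **(A1)** $X$ is an unknown rotation of $(Z,G)$. Here $Z\in\mathbb R^k$, $\mathbb E\|Z\|^2<\infty$, the law of $(Z,A,R)$ is fixed, and $G\sim N(0,I_{d-k})$ is independent of $(Z,A,R)$. Also $\pi=\pi(A,Z)$ and $r_0=r_0(Z)$, with $0<\pi(1,Z)<1$.
- **(A2)** Almost surely, $0<\eta\le B$ and $P(Y=y,\ \eta<\varepsilon\mid Z)>0$ for $y=\pm1$ and every $\varepsilon>0$.
- **(A3)** The loss $\ell$ is nonnegative, decreasing, Lipschitz, differentiable and strictly convex.
- **(A4)** As $d\to\infty$, we have $n/d\to\infty$, $n/d^2\to0$, $md/n\to\infty$ and $\lambda\sqrt{n/d}\to\kappa\in(0,\infty)$.

The logistic loss $\log(1+e^{-u})$ satisfies (A3). No smoothness of the treatment effect is assumed. Write $\mu_a(z)=\mathbb E[R\mid Z=z,A=a]$ and $\Delta=\mu_1-\mu_{-1}=\mathbb E[Y\eta\mid Z]$. The regret of a score $f$ is
$$\operatorname{Reg}(f)=\mathbb E\big[|\Delta(Z)|\,\mathbb I\{\operatorname{sign}f(X)\ne\operatorname{sign}\Delta(Z)\}\big].$$
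We call $\hat f$ consistent if $\operatorname{Reg}(\hat f)\to0$ in probability.

### 2.2 The Implicit Utility and the Limiting Score

The *implicit utility* of $\ell$ is the odd function $U$ given by
$$U^{-1}(s)=s/|\ell'(s)|,\qquad s\ge0 .$$
For the logistic loss, $U^{-1}(s)=s(1+e^s)$.

Let $L(u)=\eta\,\ell(Yu)$. For $\tau\ge0$, let $\alpha_\tau(u)$ be the unique solution of $\alpha=-L'(u+\tau\alpha)$. Define $f_\tau$ and $\rho\ge0$ by
$$\mathbb E[\alpha_\tau(f_\tau(Z))\mid Z]=0,\qquad \rho(\tau)^2=\mathbb E\big[\alpha_\tau(f_\tau(Z))^2\big].$$
In particular, $f_0$ is the usual population minimizer of the surrogate risk.

**Lemma 2.1.** *Under (A1)–(A3), $f_\tau$ is uniquely defined, and $\rho$ is continuous and decreases strictly to zero. The sign of $f_0$ is that of $\Delta$. For $\tau>0$, the sign of $f_\tau(z)$ is that of*
$$C_\tau(z)=\sum_{a=\pm1}a\,\pi(a,z)\,\mathbb E\left[U\!\left(\tau\,\frac{R-r_0(z)}{\pi(a,z)}\right)\,\middle|\,Z=z,A=a\right].$$

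Set
$$\kappa_*=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}\approx0.478,\qquad \kappa_c=\kappa_*\rho(0).$$
If $\kappa\ge\kappa_c$, let $\tau(\kappa)=0$. Otherwise let $\tau(\kappa)$ be the solution of $\kappa_*\rho(\tau)=\kappa$. Thus $\tau(\kappa)$ increases from $0$ to $\infty$ as $\kappa$ decreases from $\kappa_c$ to $0$.

## 3 Theoretical Results

### 3.1 Limit of the Estimated Rule

**Theorem 3.1.** *Assume (A1)–(A4). Let $\tau=\tau(\kappa)$, and let $\alpha_i$ be the value of $\alpha_\tau(f_\tau(Z))$ for patient $i$.*

1. *For every $\varepsilon>0$, the fraction of training patients with $|\hat f(x_i)-f_\tau(z_i)-\tau\alpha_i|>\varepsilon$ tends to zero in probability.*
2. *For an independent new patient, $\hat f(X)-f_\tau(Z)\to0$ in probability.*
3. *If $\kappa\ge\kappa_c$, then $\hat f$ is consistent. If $\kappa<\kappa_c$, then*
$$\mathbb E\big[|\Delta|\,\mathbb I\{C_\tau\Delta<0\}\big]-o_P(1)\le\operatorname{Reg}(\hat f)\le\mathbb E\big[|\Delta|\,\mathbb I\{C_\tau\Delta\le0\}\big]+o_P(1).$$

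Below $\kappa_c$, the network gives each training patient a private correction $\tau\alpha_i$, which new patients do not receive. Patients with large weights receive large corrections, and this reduces their influence on the shared score. In a balanced trial, meaning $\pi\equiv1/2$, the limiting rule is therefore
$$\arg\max_a\ \mathbb E\big[U\{2\tau(R-r_0)\}\mid Z=z,A=a\big].\tag{1}$$

### 3.2 Utilities Induced by Surrogate Losses

**Proposition 3.2.** *A function $U$ on $[0,\infty)$ is the implicit utility of a loss satisfying (A3) if and only if it is an increasing homeomorphism of $[0,\infty)$ and $U(x)/x$ is bounded, strictly decreasing and square integrable. Moreover,*
$$\ell(0)-\ell(\infty)=\frac12\int_0^\infty\{U(x)/x\}^2\,dx,\qquad U(x)=o(\sqrt x)\ \text{ as }x\to\infty .$$

Changing the loss within (A3) therefore cannot restore risk neutrality. It cannot even produce a utility that grows as fast as the square root.

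### 3.3 Risk Attitudes of NNOWL and NNRWL

**Proposition 3.3.** *Let $\ell$ be logistic.*

1. *On $(0,\infty)$, $U$ is strictly concave. Its relative risk aversion $-xU''(x)/U'(x)$ increases strictly from $0$ to $1$.*
2. *Under (A1)–(A2), if $\mathbb E[|\log\eta|\mid Z=z]<\infty$, then as $\tau\to\infty$,*
$$C_\tau(z)=\mathbb E[Y\mid Z=z]\,U(\tau)+\mathbb E[Y\log\eta\mid Z=z]+o(1).$$

With Theorem 3.1, this has three consequences for the logistic loss. The limit $\kappa\downarrow0$ is always taken after $d\to\infty$.

*Balanced NNOWL.* Each decrease of $\kappa$ below $\kappa_c$ makes rule (1) strictly more risk averse in the sense of Pratt (1964). As $\kappa\downarrow0$, it compares $\mathbb E[\log R\mid Z,A=a]$ between arms. The penalty path thus runs from arithmetic means to geometric means.

*Unbalanced NNOWL.* Here $\mathbb E[Y\mid Z=z]=2\pi(1,z)-1$. Wherever this is nonzero, the rule eventually selects the more frequently assigned arm, whatever the rewards.

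*Balanced NNRWL.* The utility in (1) is concave above the baseline and convex below it, as is the value function of Kahneman and Tversky (1979). As $\kappa\downarrow0$, the rule selects the arm more likely to exceed the baseline, when these probabilities differ. The severity of harm ceases to matter.

### 3.4 A Sharp Threshold for Consistency

Let $\mathcal P$ be the class of laws satisfying (A1)–(A2) with $r_0=0$, $\pi\equiv1/2$ and $0<R\le1$.

**Theorem 3.4.** *Assume (A3)–(A4).*

1. *If $P\in\mathcal P$ and $\kappa<\kappa_c(P)$, every total variation neighborhood of $P$ contains a law in $\mathcal P$ for which NNOWL is inconsistent.*
2. *Logistic NNOWL is consistent for every law in $\mathcal P$ if and only if $\kappa\ge\kappa_*$.*
3. *For every $\varepsilon>0$, there is a law in $\mathcal P$ for which the limiting regret of logistic NNOWL exceeds $1-\varepsilon$ for all sufficiently small $\kappa$.*

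The following standard consequence of uniform convergence shows that width is responsible. At the same penalties, narrower networks remain consistent.

**Proposition 3.5.** *Assume (A1)–(A2), $m\to\infty$, $md\log n=o(n)$ and $0<\lambda\to0$. Then logistic NNOWL is consistent.*

## 4 Illustrative Examples

Both examples use the logistic loss, balanced allocation and (A4), with rewards that do not depend on $Z$. The variables $W_1,W_2$ are independent and uniform on $(0,1)$.

**Example 1.** Let $R=\frac83W_1W_2$ under treatment $1$ and $R=W_1$ under treatment $-1$. The means are $2/3$ and $1/2$, and $\kappa_c=\kappa_*\sqrt{32/63}\approx0.341$. For $\kappa\ge\kappa_c$, NNOWL gives treatment $1$ to almost everyone. Because $8/3<e$, that treatment has the smaller geometric mean. For small $\kappa$, NNOWL therefore withholds it from almost everyone.

**Example 2.** Under treatment $1$, let $R=0.6$ with probability $0.7$ and $R=0$ otherwise. Under treatment $-1$, let $R=W_1$. Take the exact main effect $r_0=0.46$. The arms exceed it with probabilities $0.70$ and $0.54$. For small $\kappa$, NNRWL therefore selects treatment $1$, despite its lower mean and its 30% chance of the worst outcome.

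The simulations of Z. Wang (2026) use balanced arms that differ by a location shift of $R$ or $\log R$. Every increasing utility ranks such arms as the mean does, so those designs cannot display these reversals.

## 5 Conclusions

Under (A1)–(A4), the ridge penalty of a wide network determines an attitude toward clinical risk. A penalty that is too small produces a stable rule that optimizes a different criterion. For logistic NNOWL on balanced trials in this model with rewards in $(0,1]$, taking $\lambda=\kappa_*\sqrt{d/n}$ prevents this, and no smaller constant does.

The results concern global minimizers, deterministic penalties and a fixed baseline. They do not cover gradient trajectories, non-Gaussian nuisance covariates or $n\gtrsim d^2$. Assumption (A2) also excludes binary rewards.

## Supplementary Material

### S.1 Preliminaries

The objective is rotation invariant, so take $x_i=(z_i,g_i)$. Let $p=d-k$, and let $\mathbf G$ be the matrix with rows $g_i$. Constants $C$ depend only on the law and the loss. "Whp" means with probability tending to one, and $[u]_T$ denotes $u$ clipped to $[-T,T]$. Define
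$$\|v\|_*=\sup_{\|w\|^2+b^2\le1}\Big|\sum_iv_i\,\sigma(w^\top x_i+b)\Big|,\qquad \omega(q)=\frac1{2\pi\sqrt{1-q^2}} .$$
A beta integral gives $\int_0^1\sqrt\omega=\kappa_*$. The event
$$\mathcal E=\Big\{\|\mathbf G\|_{\rm op}\le3\sqrt n,\ \sum_i\|z_i\|^2\le Cn\Big\}$$
holds whp. On it,
$$\sup_{\|w\|^2+b^2\le1}\sum_i\sigma(w^\top x_i+b)^2\le Cn,\qquad \|v\|_*\le C\sqrt n\,\|v\|_2 .\tag{S.1}$$

**Lemma S.1.** *Let $S(\vartheta)=n^{-1}\sum_i\phi_i(\vartheta,g_i)$, where $\vartheta$ ranges over a set of bounded diameter in dimension $O(d)$. Suppose that the squared sub-Gaussian norms of the $\phi_i$ sum to $O(n)$, uniformly in $\vartheta$. Suppose also that $\mathbb ES$ and, whp, $S$ are $O(1)$-Lipschitz. Then $\sup|S-\mathbb ES|=o_P(1)$.*

*Proof.* Apply Hoeffding's inequality on an $\varepsilon$-net with $e^{O(d)}$ points, and use $d=o(n)$. ∎

The proof of Theorem 3.1 rests on two matching bounds, both under (A1) and (A4).

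**Proposition S.2.** *Uniformly over $v\in[-1,1]^n$,*
$$\|v\|_*\ge\kappa_*\sqrt d\,\|v\|_2-o_P(\sqrt{nd}).$$

**Proposition S.3.** *Let $\alpha_i=\alpha(z_i,a_i,r_i)$ for a fixed bounded function $\alpha$ with $\mathbb E[\alpha\mid Z]=0$ and $\mathbb E\alpha^2=\rho^2>0$. For each $\varepsilon>0$ there is $K$ such that, whp, some $\delta\in\mathbb R^n$ satisfies*
$$\|\delta\|_\infty\le K\sqrt{d/n},\qquad\|\alpha+\delta\|_*\le(\kappa_*\rho+\varepsilon)\sqrt{nd}.$$

### S.2 Proof of Proposition S.2

We adapt the Hessian ascent of Subag (2021), with Gaussian steps as in Jekel et al. (2025). Let $\mathcal S_K=\{\Sigma:0\preceq\Sigma\preceq KI_p/p,\ \operatorname{tr}\Sigma=1\}$ and
$$\Lambda(c)=\max_{\Sigma\in\mathcal S_K}\sum_ic_i(g_i^\top\Sigma g_i-1).$$

*Step 1: a uniform spectral bound.* We claim that for each $\varepsilon\in(0,1)$ there is $K\ge1$ such that, whp, for all $c\in[-1,1]^n$ and $\Sigma\in\mathcal S_K$,
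$$\Lambda(c)\ge2\sqrt p\,\|c\|_2-C\varepsilon\sqrt{np},\qquad\sum_i|g_i^\top\Sigma g_i-1|\le C\sqrt{np}.\tag{S.2}$$

First take a deterministic sequence of vectors $c$ with entries in a fixed grid of mesh $\varepsilon$. Pass to a subsequence along which the frequencies of the grid values converge. Grouping equal entries expresses $(np)^{-1/2}\sum_ic_i(g_ig_i^\top-I)$ as a finite sum of independent, orthogonally invariant matrices.

Groups of vanishing frequency are negligible, since whp
$$\Big\|\sum_{i\in I}(g_ig_i^\top-I_p)\Big\|_{\rm op}\le C\big(\sqrt{|I|p}+p\big)$$
for a deterministic set $I$. Each other group has a semicircular spectral limit (Bai and Yin, 1988), and these limits add by free convolution (Pastur and Vasilchuk, 2000). The sum therefore has a semicircular limit of radius $2\lim\|c\|_2/\sqrt n$.

Take $\Sigma$ to be the normalized projection onto the top $\lceil p/K\rceil$ eigenvectors. For $K$ large, depending only on $\varepsilon$, this gives the first inequality whp. For $c\in\{\pm1\}^n$, the operator norm bound gives $\Lambda(c)\le C\sqrt{np}$ whp. Since the sequence was arbitrary, both failure probabilities tend to zero uniformly in $c$.

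On the convex set $\{\|\mathbf G\|_{\rm op}\le3\sqrt n\}$, the function $\Lambda(c)$ is $6\sqrt{nK/p}$-Lipschitz in $\mathbf G$ for the Frobenius norm, because $\|\Sigma\|_F^2\le K/p$. Extend it to all matrices with the same Lipschitz constant. The extension differs from its median by more than $\varepsilon\sqrt{np}$ with probability at most $2\exp\{-\varepsilon^2p^2/(72K)\}$.

Since $n=o(p^2)$, a union bound covers all $e^{O(n)}$ grid vectors and sign vectors. The sign vectors give the second inequality in (S.2). That inequality extends the first from the grid to the cube.

*Step 2: a random neuron.* Fix the data and $v$. By symmetry assume $\sum_iv_i\ge0$. Let $\varphi_s$ be the $N(0,s)$ density and $\Psi(u,s)=\int\sigma(u+t)\varphi_s(t)\,dt$, so that $\partial_s\Psi=\varphi_s(u)/2$.

Take $h=(1-\varepsilon)/N$ and $t_j=jh$. Starting from $w_0=0\in\mathbb R^p$, set
$$c^{(j)}_i=v_i\,\varphi_{1-t_j}(w_j^\top g_i),\qquad w_{j+1}=w_j+\sqrt h\,\Sigma_j^{1/2}\gamma_j .$$
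Here $\Sigma_j$ attains $\Lambda(c^{(j)})$ and the $\gamma_j$ are independent standard Gaussian vectors. Write $\mathbb E'$ for expectation over this walk.

Put $H_j=\sum_iv_i\Psi(w_j^\top g_i,1-t_j)$, so that $H_0\ge0$. Gaussian convolution gives
$$\mathbb E'[H_{j+1}\mid w_j]=\sum_iv_i\Psi\big(w_j^\top g_i,\ 1-t_j+h(g_i^\top\Sigma_jg_i-1)\big)=H_j+\tfrac h2\Lambda(c^{(j)})+O(h^2).$$
The remainder constant depends only on the data and $\varepsilon$. We will let $N\to\infty$ with these fixed. Since $\|c^{(j)}\|_\infty\le\varepsilon^{-1/2}$, (S.2) and homogeneity give
$$\mathbb E'H_N\ge\sqrt p\sum_{j<N}h\,\mathbb E'\|c^{(j)}\|_2-C\sqrt{\varepsilon np}-O(h).\tag{S.3}$$

*Step 3: the size of $c^{(j)}$.* The function $F_t(u)=\varphi_{1-t}(u)^2-\omega(t)$ has mean zero under $N(0,t)$. It is bounded and Lipschitz in $(t,u)$ for $t\le1-\varepsilon$. With $Q_j=n^{-1}\sum_iv_i^2F_{t_j}(w_j^\top g_i)$, we have
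$$\|c^{(j)}\|_2\ge\sqrt{\omega(t_j)}\,\|v\|_2-\sqrt{n|Q_j|}.$$
Let $w_j'$ be an independent copy of $w_j$. Writing $|Q_j|=Q_j\operatorname{sign}Q_j$ and applying Cauchy–Schwarz over $i$ gives
$$(\mathbb E'|Q_j|)^2\le\mathbb E'\Big|\frac1n\sum_iF_{t_j}(w_j^\top g_i)F_{t_j}(w_j'^\top g_i)\Big|.$$

By Lemma S.1, the inner average is within $o_P(1)$ of its Gaussian expectation, uniformly over $t\le1-\varepsilon$ and $\|w\|,\|w'\|\le2$. That expectation is a continuous function of $(t,\|w\|^2,\|w'\|^2,w^\top w')$ which vanishes at $(t,t,t,0)$.

The process $\|w_j\|^2-t_j$ is a martingale whose increments have conditional variance at most $(4h\|w_j\|^2+2h^2)K/p$. Also $\mathbb E'w_jw_j^\top\preceq KI_p/p$. Hence
$$\mathbb E'(\|w_j\|^2-t_j)^2\le6K/p,\qquad\mathbb E'(w_j^\top w_j')^2\le K/p .$$
It follows that $\mathbb E'|Q_j|=o_P(1)$, uniformly in $v$, $N$ and $j$.

*Step 4: conclusion.* Let $\tilde w=w_N+\sqrt{\varepsilon/p}\,\gamma_N$, so that $\mathbb E'\|\tilde w\|^2=1$. We have $|\Psi(u,\varepsilon s)-\Psi(u,\varepsilon)|\le\sqrt\varepsilon\,|s-1|$. Homogeneity of $\sigma$ and (S.2) with $\Sigma=I_p/p$ therefore give
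$$\|v\|_*\ge\mathbb E'\sum_iv_i\sigma(\tilde w^\top g_i)\ge\mathbb E'H_N-C\sqrt{\varepsilon np}.$$
Insert (S.3) and let $N\to\infty$ to obtain
$$\|v\|_*\ge\sqrt p\,\|v\|_2\int_0^{1-\varepsilon}\sqrt\omega-\{C\sqrt\varepsilon+o_P(1)\}\sqrt{np}.$$
Since $\varepsilon$ is arbitrary and $p/d\to1$, the proposition follows. ∎

### S.3 Proof of Proposition S.3

We use the following ground state formula (Jagannath and Tobasco, 2017, Theorem 1.3 and (1.2.3) of the arXiv version; see also Chen and Sen, 2017). Let $H_\xi$ be the centered Gaussian process on the unit sphere of $\mathbb R^p$ with covariance $\xi(e^\top e')$. For a fixed polynomial $\xi(q)=\sum_{l\ge2}\gamma_l^2q^l$,
$$\lim_{p\to\infty}p^{-1/2}\,\mathbb E\max H_\xi=\inf_\phi\frac12\int_0^1\Big(\xi''\phi+\frac1\phi\Big).\tag{S.4}$$
The infimum is over continuous, nonnegative, nonincreasing, concave functions $\phi$.

Write $w=(w_0,\nu e)$, where $w_0\in\mathbb R^k$, $\nu\in[0,1]$ and $e$ is a unit vector in $\mathbb R^p$. Put $\chi=(w_0,b,\nu)$ and $\beta_i=w_0^\top z_i+b$. Separate the first two Hermite components:
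$$\sigma(\beta+\nu t)=c_0(\beta,\nu)+c_1(\beta,\nu)\,t+\psi_{\beta,\nu}(t).$$
Here $c_1=\nu\Phi(\beta/\nu)\in[0,1]$, with $\Phi$ the normal distribution function. Both $c_0$ and $c_1$ are 1-Lipschitz in each argument, and $\psi_{\beta,\nu}$ is 1-Lipschitz in $t$.

*Step 1: the constant component.* The variables $\alpha_ic_0(\beta_i,\nu)$ are centered. They form a Lipschitz family in the fixed-dimensional parameter $\chi$, with a square-integrable Lipschitz constant. Their sum is therefore $O_P(\sqrt n)$ uniformly in $\chi$. From now on, condition on all $(z_i,a_i,r_i)$.

*Step 2: a Gaussian bound for the nonlinear component.* Let $S_\chi(e)=\sum_i\alpha_i\psi_{\beta_i,\nu}(e^\top g_i)$, which vanishes if $\nu=0$. Its covariance is $\|\alpha\|_2^2\,\xi(e^\top e')$ for some $\xi(q)=\sum_{l\ge2}\gamma_l^2q^l$. Differentiating twice in the correlation gives
$$\xi''(q)=\omega(q)\sum_i\frac{\alpha_i^2}{\|\alpha\|_2^2}\,\nu^2\exp\Big\{-\frac{\beta_i^2}{\nu^2(1+q)}\Big\}\le\omega(q),\qquad0\le q<1 .$$
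We claim that
$$\mathbb E\max H_\xi\le\{\kappa_*+o(1)\}\sqrt p\quad\text{uniformly over all such }\xi\text{ with }\xi''\le\omega.\tag{S.5}$$

For a fixed polynomial, use $\phi=\omega^{-1/2}=\sqrt{2\pi}(1-q^2)^{1/4}$ in (S.4). This function is concave and decreasing, and it gives the bound $\int_0^1\sqrt\omega=\kappa_*$.

For uniformity, the Sudakov–Fernique inequality gives $\mathbb E\max H_\xi\le\sqrt{p\,\xi'(1)}$ for every mixture. Moreover,
$$\tfrac12\sum_{l>M}l\gamma_l^2\le\xi'(1)-\xi'(1-1/M)\le CM^{-1/2}.$$
Thus the degrees above $M$ are uniformly negligible as $M\to\infty$. The same Sudakov–Fernique bound makes $p^{-1/2}\mathbb E\max H_\xi$ equicontinuous in $(\gamma_2,\dots,\gamma_M)$. These coefficients lie in a compact set, which proves (S.5).

*Step 3: transfer to $S_\chi$.* The increments of $S_\chi$ are sub-Gaussian with norm at most $C\sqrt n\|e-e'\|$. By Dudley's bound, restricting $e$ to an $\varepsilon$-net changes the expected maximum by at most $C\varepsilon\sqrt{nd\log(3/\varepsilon)}$. On the net, replace the maximum by $t^{-1}\log\sum_e\exp\{tS_\chi(e)\}$, with $0<t\le1$. This costs at most $d\log(3/\varepsilon)/t$.

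Now replace the $n$ summands one at a time by Gaussian vectors with the same covariances. A summand $V$ enters through $t^{-1}\log\langle\exp(tV)\rangle$, where $\langle\cdot\rangle$ is a probability measure on the net that is independent of $V$.

The first two derivatives of $s\mapsto\log\langle\exp(sV)\rangle$ at zero have expectations determined by the covariance of $V$. The third derivative is bounded by
$$8\,\langle|V|^3\exp(sV)\rangle\,\langle\exp(-sV)\rangle .$$
For $0\le s\le1$ this has bounded expectation, since the coordinates of $V$ are uniformly sub-Gaussian. The total replacement error is thus at most $Cnt^2$.

With $t=(d/n)^{1/3}$, both $d/t$ and $nt^2$ are $o(\sqrt{nd})$. By (S.5), uniformly in $\chi$,
$$\mathbb E\max_e\{\pm S_\chi(e)\}\le\kappa_*\sqrt d\,\|\alpha\|_2+o(\sqrt{nd}).$$

Each maximum is $\|\alpha\|_2$-Lipschitz in $\mathbf G$. It therefore exceeds its mean by $\varepsilon\sqrt{nd}$ with probability at most $\exp(-\varepsilon^2d/C)$. On $\mathcal E$, $S_\chi(e)$ is $Cn$-Lipschitz in $\chi$. A union bound over a $1/n$-net of values of $\chi$, which has $d^{O(1)}$ points, gives
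$$\sup_{\chi,e}|S_\chi(e)|\le\{\kappa_*\rho+o_P(1)\}\sqrt{nd}.\tag{S.6}$$

*Step 4: cancellation of the linear component.* Partition $\mathbb R^k$ into $M$ cells of positive probability, with a function $\bar Z$ constant on cells and $\mathbb E\min(1,\|Z-\bar Z\|)^2<\varepsilon^2$. Let $I_j$ index the $n_j$ patients in cell $j$. Define
$$v_j=\frac1{n_j}\sum_{i\in I_j}\alpha_ig_i,\qquad\delta_i=-\|v_j\|\,\big[v_j^\top g_i/\|v_j\|\big]_T\quad(i\in I_j),$$
with $\delta_i=0$ if $v_j=0$. Whp $\|v_j\|\le C\sqrt{d/n_j}$ for all $j$. Hence $\|\delta\|_\infty\le K\sqrt{d/n}$, where $K$ depends on $T$ and the partition.

For a fixed unit vector $e'$,
$$\mathbb E\big[(e'^\top g)\,\sigma(\beta+\nu e^\top g)\big]=c_1(\beta,\nu)\,e'^\top e .$$
Clipping $e'^\top g$ changes this by at most $\varepsilon_T$, the $L^2$ clipping error of a standard normal variable. Apply Lemma S.1 in each cell, uniformly over $(e',w,b)$, and then substitute $e'=v_j/\|v_j\|$. Uniformly in $(w,b)$,
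$$\sum_i\delta_i\,\sigma(w^\top x_i+b)=-\sum_i\alpha_i\bar c_i\,e^\top g_i+O\big(\{\sqrt M\varepsilon_T+o_P(1)\}\sqrt{nd}\big).$$
Here $\bar c_i$ is the average of $c_1(\beta_l,\nu)$ over the patients $l$ in the cell of $i$. Choose $T$ so that $\sqrt M\varepsilon_T\le\varepsilon$.

The linear component that remains is $e^\top\sum_i\alpha_i\{c_1(\beta_i,\nu)-\bar c_i\}g_i$. The vector in this expression is isotropic Gaussian, with coordinate variance at most $C\sum_i\min(1,\|z_i-\bar z_i\|)^2\le C\varepsilon^2n$ whp. Its norm is at most $C\varepsilon\sqrt{nd}$ except with probability $\exp(-d/C)$. The net used for (S.6) makes this bound uniform in $\chi$.

Combining this with Step 1 and (S.6) gives $\|\alpha+\delta\|_*\le(\kappa_*\rho+C\varepsilon)\sqrt{nd}$ whp. Rescaling $\varepsilon$ completes the proof. ∎

### S.4 Proofs of Lemma 2.1 and Theorem 3.1

*Proof of Lemma 2.1.* The variable $\alpha_\tau(u)$ is bounded, jointly continuous in $(\tau,u)$, strictly decreasing in $u$, and has sign $Y$. It tends to zero as $Yu\to\infty$. Both labels have positive conditional probability, so $\mathbb E[\alpha_\tau(u)\mid Z]$ has a unique zero, and that zero is continuous in $\tau$. Dominated convergence gives continuity of $\rho$.

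The zero has the sign of $\mathbb E[\alpha_\tau(0)\mid Z]$. The defining equations give $\alpha_0(0)=Y\eta|\ell'(0)|$ and $\tau\alpha_\tau(0)=YU(\tau\eta)$. This proves the sign statements.

Let $\tau>\tau'$, $\alpha=\alpha_\tau(f_\tau(Z))$ and $u=f_\tau(Z)+\tau\alpha$. Define $\alpha'$ and $u'$ likewise. Convexity gives $(\alpha-\alpha')(u-u')\le0$. Taking expectations, first given $Z$, yields
$$(\tau+\tau')\,\mathbb E(\alpha-\alpha')^2\le(\tau-\tau')\{\rho(\tau')^2-\rho(\tau)^2\}.$$
If $\alpha=\alpha'$ almost surely, then $u=u'$, so $\alpha$ is a function of $Z$. Its conditional mean is zero, which contradicts $\alpha\neq0$. Thus $\rho$ decreases strictly.

Finally, $L(0)\ge L(u)+\alpha u\ge\alpha u$. Taking expectations in the same way gives $\tau\rho(\tau)^2\le B\ell(0)$, so $\rho(\tau)\to0$. ∎

*Proof of Theorem 3.1.* Write $\rho=\rho(\tau)$, $\alpha=\alpha_\tau(f_\tau(Z))$ and $u^*=f_\tau(Z)+\tau\alpha$. The Moreau envelope
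$$M(u)=L\{u+\tau\alpha_\tau(u)\}+\tfrac\tau2\alpha_\tau(u)^2$$
is convex and Lipschitz, with derivative $-\alpha_\tau(u)$. Hence $f_\tau(Z)$ minimizes its conditional expectation. Put
$$J_*=\mathbb EM(f_\tau(Z))+\tfrac\tau2\rho^2=\mathbb E[L(u^*)+\alpha u^*].$$
The last integrand is integrable, because it is at most $L(0)$ and has nonnegative conditional mean.

*Step 1: $\min J\le J_*+o_P(1)$.* Fix $\varepsilon>0$. By convexity, $\mathbb E[M([f_\tau(Z)]_T)\mid Z]\le B\ell(0)$. Dominated convergence and the density of ReLU networks in $L^1(P_Z)$ (Hornik, 1991) then give a fixed network $f^\circ(z)$ with
$$\mathbb EM(f^\circ(Z))\le\mathbb EM(f_\tau(Z))+\varepsilon .$$
Its penalty tends to zero, and $m\to\infty$. This settles the case $\tau=0$.

For $\tau>0$, let $s_i$ be the value of $\tau\alpha_\tau(f^\circ(Z))$ for patient $i$. Set $D=\|s\|_2/(\kappa_*\sqrt d)=O(\sqrt{n/d})$. Let $\mathcal H\subset\mathbb R^n$ be the convex hull of the vectors $\pm(\sigma(w^\top x_i+b))_i$ with $\|w\|^2+b^2\le1$. The minimax theorem and Proposition S.2 give
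$$\min_{h\in D\mathcal H}\|s-h\|_1=\max_{\|v\|_\infty\le1}\{v^\top s-D\|v\|_*\}=o_P(n).$$

Sample $m'=\lfloor m/2\rfloor$ neurons independently from the mixture representing the optimal $h$, with coefficients $\pm D/m'$. By (S.1), the expected $\ell_1$ error is at most $CnD/\sqrt{m'}$. This is $o(n)$ because $md/n\to\infty$. After balancing input and output weights, these neurons have total penalty at most $\lambda D$.

Since $\kappa=\kappa_*\rho$,
$$\lambda D=\rho\,\frac{\|s\|_2}{\sqrt n}+o(1)\le\frac{\|s\|_2^2}{2\tau n}+\frac\tau2\rho^2+o(1).$$
Adding the sampled neurons to $f^\circ$ therefore gives
$$\min J\le\frac1n\sum_iM_i(f^\circ(z_i))+\frac\tau2\rho^2+o_P(1)\le J_*+\varepsilon+o_P(1).$$

*Step 2: training patients.* Define
$$\mathcal B_i(u)=L_i(u)-L_i(u_i^*)+\alpha_i(u-u_i^*).$$
This function is strictly convex and has minimum zero at $u_i^*$. Fix $\varepsilon>0$, and take $K$ and $\delta$ from Proposition S.3.

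Call $i$ good if $|u|\le T\{1+\mathcal B_i(u)\}$ for all $u$. For $T$ large, whp at most $n\varepsilon^2/K^2$ indices are not good. Set $\delta_i=0$ at those indices. By (S.1), this changes $\|\alpha+\delta\|_*$ by at most $C\varepsilon\sqrt{nd}$. Since $\kappa_*\rho\le\kappa$, whp
$$\|\alpha+\delta\|_*\le(1+C\varepsilon/\kappa)\,n\lambda .$$

Every network satisfies $|\sum_iv_if_\theta(x_i)|\le\|v\|_*\|\theta\|^2/2$. Every minimizer satisfies $\lambda\|\hat\theta\|^2/2\le J(0)\le B\ell(0)$. With $\bar{\mathcal B}=n^{-1}\sum_i\mathcal B_i(\hat f(x_i))$, we obtain
$$
\begin{aligned}
J(\hat\theta)&=\frac1n\sum_i\{L_i(u_i^*)+\alpha_iu_i^*\}+\bar{\mathcal B}-\frac1n\sum_i(\alpha_i+\delta_i)\hat f(x_i)+\frac1n\sum_i\delta_i\hat f(x_i)+\frac\lambda2\|\hat\theta\|^2\\
&\ge J_*-o_P(1)+\bar{\mathcal B}-C\varepsilon/\kappa-KT\sqrt{d/n}\,(1+\bar{\mathcal B}).
\end{aligned}
$$
Step 1 now implies $\bar{\mathcal B}=o_P(1)$.

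If $|\hat f(x_i)-u_i^*|>\varepsilon$, then $\mathcal B_i(\hat f(x_i))\ge\gamma_i:=\min_\pm\mathcal B_i(u_i^*\pm\varepsilon)$. The $\gamma_i$ are positive and i.i.d. For any $\gamma>0$, the fraction of such indices is at most $\bar{\mathcal B}/\gamma+n^{-1}\#\{i:\gamma_i<\gamma\}$. Letting $d\to\infty$ and then $\gamma\downarrow0$ proves part 1.

*Step 3: new patients.* Add an independent patient $(X,A,R)$ with loss $L$. Let $\tilde f$ come from the lexicographically smallest minimizer of $nJ(\theta)+L(f_\theta(X))$. This choice is symmetric in the $n+1$ patients. Part 1 applies to the enlarged problem, so exchangeability gives $\tilde f(X)-u^*\to0$ in probability.

Adding the optimality inequalities for $\hat f$ and $\tilde f$ gives $L(\tilde f(X))\le L(\hat f(X))$. Since $\ell$ is strictly decreasing,
$$Y\hat f(X)\le Y\tilde f(X)\le Yf_\tau(Z)+C\tau\eta+o_P(1).$$
Fix $y\in\{-1,1\}$ and $\varepsilon>0$. Given $X$ and the training data, the event $\{Y=y,\ C\tau\eta<\varepsilon\}$ has a probability $q(Z)$ that does not depend on $d$. By (A2), $q(Z)>0$ almost surely. The last display implies
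$$\mathbb E\big[q(Z)\,\mathbb I\{y(\hat f(X)-f_\tau(Z))>2\varepsilon\}\big]\to0 .$$
Because $q$ is fixed and positive, the same limit holds without the factor $q(Z)$. Taking both values of $y$ proves part 2.

Part 3 follows from part 2, Lemma 2.1 and $|\Delta|\le B$. ∎

### S.5 Remaining Proofs

*Proof of Proposition 3.2.* The map $s\mapsto s/|\ell'(s)|$ is an increasing homeomorphism of $[0,\infty)$. The ratio $U(x)/x=|\ell'(U(x))|$ is bounded and strictly decreasing. By Tonelli's theorem,
$$\ell(0)-\ell(\infty)=\int_0^\infty\frac{s\,ds}{U^{-1}(s)}=\int_0^\infty s\int_{U^{-1}(s)}^\infty\frac{dx}{x^2}\,ds=\frac12\int_0^\infty\frac{U(x)^2}{x^2}\,dx .$$
Also $U(x)^2/x\le\int_x^\infty U(t)^2t^{-2}dt\to0$.

Conversely, given $U$, put $h(s)=s/U^{-1}(s)$ for $s>0$. Extend $h$ to a bounded, continuous, strictly decreasing function on $\mathbb R$. The same calculation shows that $\ell(s)=\int_s^\infty h$ is finite. This loss satisfies (A3) and has utility $U$. ∎

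*Proof of Proposition 3.3.* The function $x(s)=s(1+e^s)$ is strictly convex, so $U$ is strictly concave. With $y=e^{-s}$, the relative risk aversion at $x(s)$ is
$$\frac{x\,x''}{(x')^2}=\frac{s(s+2)(1+y)}{(1+s+y)^2}.$$
Its limits at $0$ and $\infty$ are $0$ and $1$. Its logarithmic derivative is
$$\frac1s+\frac1{s+2}-\frac y{1+y}-\frac{2(1-y)}{1+s+y}\ \ge\ \frac2{s(s+1)(s+2)}-y\,\frac{s-1}{s+1}.$$
The right side is positive if $2e^s>s^3+s^2-2s$. By Taylor expansion, the difference between these two quantities is at least
$$(4s+s^5/60)+(2+s^4/12)-2s^3/3 .$$
The two brackets exceed $s^3/2$ and $s^3/6$ respectively, which proves part 1.

Next, $xU'(x)=s(1+y)/(1+s+y)$ lies in $(0,1)$ and tends to $1$. Integrating shows that $U(\tau\eta)-U(\tau)$ tends to $\log\eta$ and is bounded in absolute value by $|\log\eta|$. Since $C_\tau(Z)=\mathbb E[YU(\tau\eta)\mid Z]$, dominated convergence proves part 2. ∎

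*Proof of Theorem 3.4.* Let $W$ be an independent uniform variable on $(0,1)$.

For part 1, put $\tau=\tau(\kappa)>0$. Proposition 3.2 gives $U(2\tau)/2<U(\tau)$. Let arm $1$ pay $W^\gamma$ or $\gamma W^\gamma$ with equal probabilities, and let arm $-1$ pay $W^\gamma/2$. Arm $1$ has the larger mean. For small $\gamma>0$ it has the smaller value of $\mathbb EU(2\tau R)$, and by continuity this persists in a neighborhood of $\tau$.

Mix into $P$ a stratum of mass $\varepsilon$ with these rewards, located at a point $z_0$ with $P(Z=z_0)=0$. The function $\rho^2$ changes uniformly by $O(\varepsilon)$. By Lemma 2.1, the new value of $\tau(\kappa)$ tends to $\tau$ as $\varepsilon\to0$. Hence $C_{\tau(\kappa)}(z_0)\Delta(z_0)<0$ for small $\varepsilon$, and Theorem 3.1 gives inconsistency.

For part 2, the logistic target is $f_0=\log(\mu_1/\mu_{-1})$. Since $R^2\le R$,
$$\rho(0)^2=\mathbb E\left[\frac{4R^2\mu_{-A}^2}{(\mu_1+\mu_{-1})^2}\right]\le\mathbb E\left[\frac{2\mu_1\mu_{-1}}{\mu_1+\mu_{-1}}\right]\le1 .$$
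Thus $\kappa_c\le\kappa_*$ throughout $\mathcal P$, which gives sufficiency. If $R=W^\gamma$ in both arms, then $\rho(0)^2=\mathbb EW^{2\gamma}\to1$ as $\gamma\to0$. Part 1 then gives necessity.

For part 3, let arm $-1$ pay $\gamma W^\gamma$. Let arm $1$ pay $W^\gamma$ with probability $1-\gamma$ and $e^{-1/\gamma^2}W^\gamma$ otherwise. Then $\Delta\to1$ as $\gamma\to0$, whereas the difference of expected log rewards is $-1/\gamma-\log\gamma<0$. Fix a small $\gamma$ and apply Proposition 3.3 and Theorem 3.1. ∎

*Proof of Proposition 3.5.* Networks of width $m$ have pseudodimension $O(md\log(md))=o(n)$ (Bartlett et al., 2019). For fixed $T$, the empirical surrogate risk of $[f_\theta]_T$ therefore converges to its expectation uniformly in $\theta$.

Clipping increases the logistic risk by at most $B\ell(T)$. Comparing $\hat f$ with the fixed network $f^\circ$ of Section S.4 at $\tau=0$ shows that $[\hat f]_T$ has excess surrogate risk at most $B\ell(T)+\varepsilon+o_P(1)$.

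Clipping preserves signs. The regret is at most a constant times the square root of the excess logistic risk (Z. Wang, 2026, Lemma 3.1). Let $T\to\infty$ and $\varepsilon\to0$. ∎
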